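# Approximability of Regularized Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear network with squared loss can be trained to optimality by singular value decomposition. With $L_2$-regularization, the minima are known for autoencoders, whitened inputs and scalar outputs, but not for general data. We determine how well the regularized loss can be minimized in general. If the inputs have condition number $\kappa$, a spectral algorithm comes within a factor $\min\{4,\,1+120(\kappa-1)^2\}$ of the optimum at every depth and width. Conversely, at each depth $L\ge2$ it is NP-hard to come within a factor $1+c_L\min\{1,(\kappa-1)^2\}$, for some $c_L>0$. In particular, there is no polynomial-time approximation scheme unless P = NP. The mechanism of the lower bound resembles the one that makes regularized autoencoders symmetric.

## 1 Introduction

Let the columns of $X\in\mathbb R^{p\times n}$ be inputs and those of $Y\in\mathbb R^{m\times n}$ their targets, with $X,Y\neq0$. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $XX^\top$. A *linear network* of depth $L\ge2$ has weights $W_1,\dots,W_L$, and we write $k$ for its smallest width, counting $p$ and $m$. With weight decay $\lambda>0$, its loss is

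$$\mathcal L=\|Y-W_L\cdots W_1X\|_F^2+\lambda\sum_{\ell=1}^L\|W_\ell\|_F^2,\qquad \mathrm{OPT}=\min\mathcal L .$$

At $\lambda=0$, one whitens the inputs and applies the Eckart–Young theorem. Whitening changes the penalty, so this method is no longer exact for $\lambda>0$. Two layers without a bottleneck still reduce to a convex problem, but depth or a bottleneck removes that convexity.

Ziyin, Li and Meng (2022) found the global minima for scalar targets and asked whether an exact solution exists for vector targets. We answer the quantitative form of their question: how close to OPT can an efficient method come? At each fixed depth, the best factor is

$$1+\Theta\big(\min\{1,(\kappa-1)^2\}\big).$$

Our starting point is the analysis of the autoencoder case $Y=X$, $L=2$ by Kunin, Bloom, Goeva and Seed (2019). They showed that weight decay leaves only orthogonal symmetries in the hidden layer, so that singular vectors become meaningful, and that it drives the two layers to be transposes. The first effect splits training into ridge regressions along an orthonormal frame. The second, in an illustrative example, forces the learned subspace to be invariant under $X$, which makes training a discrete problem.

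### 1.1 Related work

Baldi and Hornik (1989) and Kawaguchi (2016) showed that unregularized linear networks have no spurious local minima. With regularization, Mehta et al. (2018) found such minima numerically, and Ziyin et al. (2022) proved that the origin can be one when $L\ge3$. Chen, Jiang and Wang (2025) classified all critical points and noted that their analysis is limited to orthogonal inputs. Yu and Schuurmans (2011) solved related problems when the data matrices are simultaneously diagonal. Using the white-input solution on general data gives a factor $\kappa^{1/L}$, which is unbounded in $\kappa$ and only first-order accurate near $\kappa=1$.

Known hardness results allow more freedom in the instance, such as arbitrary architectures (Abrahamsen et al., 2021) or arbitrary quadratic objectives on a Grassmannian (Lai et al., 2024). The closest inapproximability result concerns the noncommutative Grothendieck problem (Briët et al., 2017), whose input is a general four-index tensor. Here the whole instance must fit in two matrices. We know of no published constant-factor upper or lower bound for $\mathcal L$.

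### 1.2 Our contributions

- In Section 2, we show how the transpose effect discretizes the set of minima, and we rewrite training as a choice of frame.
- In Section 3, we give two spectral algorithms whose guarantees do not depend on depth, width or $\lambda$.
- In Section 4, we prove a lower bound of matching order.
- In Section 5, we draw consequences for exact solutions, low-rank regression and whitening.

Throughout, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and projections are orthogonal.

## 2 Regularized Linear Networks

### 2.1 Regularization and commutation

We build intuition with an example. Take $L=2$, hidden width $k\le m$, and $X\in\mathbb R^{m\times m}$ positive definite with distinct eigenvalues. Set $Y=I+\lambda X^{-1}$. Kunin et al. split the penalty as

$$\|W_1\|_F^2+\|W_2\|_F^2=\|W_1-W_2^\top\|_F^2+2\operatorname{tr}(W_2W_1).$$

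Our choice of $Y$ cancels the trace term, leaving

$$\mathcal L=\|Y\|_F^2-m+\|I-W_2W_1X\|_F^2+\lambda\|W_1-W_2^\top\|_F^2 .$$

The third term is minimal exactly when $W_2W_1X$ is a rank-$k$ projection $P$. The last term can then vanish exactly when $PX^{-1}$ is symmetric, that is, when $P$ commutes with $X$. So the minima correspond to the $\binom mk$ subsets of $k$ eigenvectors. In Section 4, we perturb $Y$ so that the choice of subspace encodes a cut in a graph.

### 2.2 Regularization and frames

For $a\ge0$, define
$$R(a)=Y\big(I+\lambda^{-1}a^{L-1}X^\top X\big)^{-1}Y^\top .$$
This matrix decreases with $a$ in the Loewner order. For $a>0$, ridge regression gives

$$u^\top R(a)u=\min_w\ |Y^\top u-X^\top w|^2+\lambda a^{1-L}|w|^2. \tag{1}$$

A *plan* is an orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^m$ with *levels* $a_i\ge0$. Its *rank* is the number of positive levels, and its *cost* is
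$$\sum_i\big[u_i^\top R(a_i)u_i+\lambda(L-1)a_i\big].$$
The next result is a version of the variational formulas of Argyriou et al. (2007).

**Theorem 2.1 (Frame Theorem).**

(a) *Every plan of rank at most $k$ gives a network whose loss equals its cost.*

(b) *Every network gives a plan of rank at most $k$ whose cost is at most its loss, with $L\sum_ia_i\le\sum_\ell\|W_\ell\|_F^2$.*

*Proof.* (a) Give each $i$ with $a_i>0$ its own chain of hidden neurons, and let $w_i$ attain (1). Use input weights $a_i^{(1-L)/2}w_i$, intermediate weights $\sqrt{a_i}$ and output weights $\sqrt{a_i}\,u_i$. The product is $\sum_iu_iw_i^\top$, and the squared error splits along the $u_i$.

(b) Let $\sum_i\sigma_iu_iv_i^\top$ be an SVD of the product, and complete the $u_i$ to a basis. We use the standard inequality $L\sum_i\sigma_i^{2/L}\le\sum_\ell\|W_\ell\|_F^2$ (see Dai et al., 2021). Take $a_i=\sigma_i^{2/L}$ and test (1) with $w=\sigma_iv_i$. The cost is at most the squared error plus $\lambda L\sum_i\sigma_i^{2/L}$. ∎

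Minimizing over the levels first gives the equivalent form

$$\mathrm{OPT}=\|Y\|_F^2-\max_{u_1,\dots,u_k\ \text{orthonormal}}\ \sum_{i=1}^k\max_w\Psi_{u_i}(w), \tag{2}$$

where $\Psi_u(w)=2u^\top YX^\top w-|X^\top w|^2-\lambda L|w|^{2/L}$.

## 3 Spectral Algorithms

We treat real arithmetic, symmetric eigendecomposition and the solution of a monotone scalar equation as exact operations. We do not analyze rounding error.

**Theorem 3.1 (Approximation Theorem).** *For all data, depths, widths and $\lambda>0$, polynomially many such operations produce weights with*
$$\mathcal L\le\min\{4,\ 1+120(\kappa-1)^2\}\cdot\mathrm{OPT}.$$

The minimum equals $4$ when $\kappa>5/4$. The theorem therefore follows from the Frame Theorem and Propositions 3.2 and 3.3 below.

### 3.1 Arbitrary inputs

The directions of a plan that reach a given level span a subspace, and these subspaces are nested. If nesting is not required, each one solves its own eigenvalue problem. We solve these problems separately and then take sums of subspaces. Geometrically spaced levels keep this repair cheap, as in doubling arguments for incremental clustering (Lin et al., 2010).

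Put $\rho=\|Y\|_F/(2\|X\|_F)$ and $\ell_0=\min\{\|Y\|_F^2/4,\ \lambda L\rho^{2/L}\}$. If the product of the weights has norm at most $\rho$, the squared error is at least $\ell_0$. Otherwise the penalty is at least $\ell_0$. Hence $\ell_0\le\mathrm{OPT}\le\|Y\|_F^2$.

**Algorithm 1.**

1. Set $a_0=0$ and $a_j=2^{j-1}\ell_0/(\lambda L^2k)$, stopping at the first $J$ with $a_J\ge\|Y\|_F^2/\lambda$.
2. Let $U$ hold the top $k$ left singular vectors of $Y$. Form $R$ from the targets $U^\top Y$.
3. For $1\le j\le J$, let $P_j$ project onto the eigenvectors of $\Delta_j=R(a_{j-1})-R(a_j)$ with eigenvalue above $\lambda(L-1)a_j$.
4. Set $V_j=\sum_{i\ge j}\operatorname{range}P_i$ for $j\geq1$, and $V_0=\mathbb R^k$. Assign level $a_j$ to an orthonormal basis of $V_j\cap V_{j+1}^\perp$.
5. Map this basis into $\mathbb R^m$ by $U$, and complete it with vectors of level zero.

**Proposition 3.2.** *Algorithm 1 returns a plan of rank at most $k$ and cost at most $4\,\mathrm{OPT}$.*

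*Proof.* Let an optimal network have squared error $e$ and penalty $r$. By Eckart–Young, the vectors added in step 5 cost at most $e$.

Multiplying the last layer by $U^\top$ gives a network for $U^\top Y$ with no larger error or penalty. The Frame Theorem turns it into a plan $(u_i,b_i)$ with cost at most $e+r$ and $\lambda L\sum_ib_i\le r$. Let $j(i)$ be the least index with $a_{j(i)}\ge b_i$, so that
$$\sum_{j\le j(i)}a_j\le4b_i+a_1 .$$
Let $Q_j$ project onto the span of the $u_i$ with $j(i)\ge j$.

Now $\Delta_j\succeq0$, the space $V_j$ contains the range of $P_j$, and $\dim V_j-\dim V_{j+1}\le\operatorname{rank}P_j$. By telescoping, the plan from step 4 costs at most

$$\operatorname{tr}R(a_J)+\sum_{j=1}^J\Big[\operatorname{tr}\big((I-P_j)\Delta_j\big)+\lambda(L-1)a_j\operatorname{rank}P_j\Big].$$

Each $P_j$ minimizes its bracket over all projections. Replacing it by $Q_j$ bounds this expression by

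$$\sum_i\Big[u_i^\top R(b_i)u_i+\lambda(L-1)(4b_i+a_1)\Big]\le e+\Big(4-\frac3L\Big)r+\frac{\ell_0}L .$$

The total is at most $2e+(4-3/L)r+\mathrm{OPT}/L\le4\,\mathrm{OPT}$. ∎

### 3.2 Nearly white inputs

Suppose $\delta=\kappa-1\le1/4$. Let $\sigma^2$ be the least nonzero eigenvalue of $X^\top X$, and let $\Pi$ project onto its range. Define
$$D=\sigma^{-2}X^\top X-\Pi,\qquad A=Y\Pi Y^\top,\qquad E=YDY^\top ,$$
so that $0\preceq E\preceq\delta A$. Parameterize levels by $t\in[0,1)$, where $t/(1-t)=\sigma^2a^{L-1}/\lambda$. Then

$$R(a)=Y(I-\Pi)Y^\top+(1-t)\,Y\Pi(I+tD)^{-1}\Pi Y^\top .$$

The term $\lambda(L-1)a$ becomes a function $h(t)$, which is a positive multiple of $(t/(1-t))^\gamma$ with $\gamma=1/(L-1)$. We have $h'/h=\gamma/(t(1-t))$ and $h''/h'=(\gamma-1+2t)/(t(1-t))$. Therefore

$$\frac1{1-t}\le\frac{h''(t)}{h'(t)}\le\frac2{1-t}\qquad\text{for }1-\gamma\le t<1. \tag{3}$$

Give a plan the surrogate cost
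$$\Phi=\sum_i\phi(u_i,t_i),\qquad \phi(u,t)=(1-t)\,u^\top(A-tE)u+h(t).$$
For $0\le x\le\delta$ we have $1-x\le(1+x)^{-1}\le(1-x)/(1-\delta^2)$, so

$$\Phi\ \le\ \text{cost}-\|Y(I-\Pi)\|_F^2\ \le\ \Phi/(1-\delta^2). \tag{4}$$

Raising a level from $0$ to $t$ lowers the quadratic part of $\phi$ by $t\,u^\top(A+(1-t)E)u$. We diagonalize this matrix at the level where directions switch on. The discrete choice is then made exactly, and the remaining errors are of second order.

**Algorithm 2.**

1. Find the least $t_0\in[1-\gamma,1)$ such that the $(k+1)$st largest eigenvalue of $A+(1-t_0)E$ is at most $h'(t_0)$. If $k=m$, take this eigenvalue to be zero.
2. Put $\theta=h'(t_0)$. Diagonalize $M=A+(1-t_0)E$, with eigenpairs $(x_j,v_j)$ in decreasing order.
3. If $j\le k$ and $x_j\ge\theta$, let $\hat t_j\in[t_0,1)$ solve $h'(\hat t_j)=x_j$. Otherwise let $\hat t_j=0$. Return the plan $(v_j,\hat t_j)$.

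**Proposition 3.3.** *For $\delta\le1/4$, Algorithm 2 returns a plan of rank at most $k$ and cost at most $(1+120\delta^2)\,\mathrm{OPT}$.*

The proof is in Appendix A.

## 4 Hardness of Approximation

**Theorem 4.1 (Hardness Theorem).** *For each $L\ge2$ there is $c_L>0$ with the following property. Fix a rational $\lambda>0$ and any $\kappa_0>1$. On rational data with $\kappa\le\kappa_0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor*
$$1+c_L\min\{1,(\kappa_0-1)^2\}.$$
*This holds for networks with $N$ inputs, $N$ outputs and hidden widths $N/2$. For $L\ge3$, it holds for any hidden widths of at least $N/2$, so no bottleneck is needed.*

We deduce the theorem from three propositions, proved in Appendix A.

### 4.1 From networks to subspaces

Repeating each sample $ab$ times and dividing it by $b$ multiplies the squared error by $a/b$ and preserves $\kappa$. We may therefore choose $\lambda$ freely. Take
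$$(\lambda,g)=(1,1)\ \text{ if }L=2,\qquad (\lambda,g)=\big(\tfrac1{L-2},0\big)\ \text{ if }L\ge3,$$
and set $s=1+\lambda$, $\nu=1-\lambda(L-2)/L$ and $\beta=1/\nu-1/s>0$.

For symmetric $N\times N$ matrices $T,E$ and a projection $P$, define
$$F(P)=\operatorname{tr}(PE)-\tfrac12\|PT-TP\|_F^2 .$$
The second term is a soft form of the commutation constraint in Section 2.1.

**Proposition 4.2.** *Let $\|T\|,\|E\|\le6$, and set*
$$X=I+\delta T,\qquad Y=\Big(sI+\delta T+\tfrac{\delta^2}2\big(\beta E+(1-\nu^{-1})T^2\big)\Big)X^{-1}.$$
*For sufficiently small $\delta>0$,*
$$\mathrm{OPT}=\|Y\|_F^2-gk-\beta\delta^2\max_PF(P)+O(\delta^3N).$$
*Here $P$ has rank $k$ if $L=2$, and rank at most $k$ if $L\ge3$. All constants depend only on $L$.*

### 4.2 From subspaces to cuts

Split $\mathbb R^N$ into six blocks of dimension $d$, and let $T$ be multiplication by $i$ on block $i$. Let $B$ be symmetric with zero diagonal blocks, and define $E$ by its blocks $E_{ij}=\varepsilon|i-j|B_{ij}$.

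Call a block-diagonal matrix $S=\operatorname{diag}(S_1,\dots,S_6)$ *admissible* if it is symmetric and $\|S\|\le1$. Its *relaxed cut* is
$$\operatorname{cut}(S)=\tfrac12\sum_{i<j}\big(\|B_{ij}\|_F^2-\langle B_{ij},S_iB_{ij}S_j\rangle\big).$$
A *bisection* is a diagonal matrix with entries $\pm1$ and trace zero.

**Proposition 4.3.** *For sufficiently small $\varepsilon>0$, with all constants depending only on a bound for $\|B\|$:*

(a) *For every projection $P$, some admissible $S$ satisfies $F(P)\le\varepsilon^2\operatorname{cut}(S)+O(\varepsilon^3N)$.*

(b) *For every bisection $S$, some projection $P$ of rank $N/2$ satisfies $F(P)\ge\varepsilon^2\operatorname{cut}(S)-O(\varepsilon^3N)$.*

Using only six eigenvalues for $T$ keeps their gaps independent of $N$. It also lets each $S_i$ be non-diagonal, so a relaxed cut could far exceed every true cut. We prevent this with expanders acting on matrices by conjugation, as in the quantum expanders of Harrow (2008).

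**Proposition 4.4.** *Let $G=(V,\mathcal E)$ be a sufficiently large cubic graph with maximum cut $\operatorname{mc}(G)$. Let $K=|V|^2$, and let $\Lambda\ge1$ be an integer. One can construct in polynomial time an integer matrix $B$ with $\|B\|=O(\Lambda)$ and $d\le3K|V|$ such that some bisection has relaxed cut*
$$b=7\Lambda^2d+2K\operatorname{mc}(G),$$
*while every admissible $S$ satisfies*
$$\operatorname{cut}(S)\le b+O\big(K|V|(\Lambda^{-2}+|V|^{-1})\big).$$
*The constants are absolute.*

*Proof of Theorem 4.1.* Max-Cut is APX-hard on cubic graphs (Alimonti and Kann, 2000), and these satisfy $\operatorname{mc}(G)\ge3|V|/4$. So for some $\eta>0$ it is NP-hard to estimate $\operatorname{mc}(G)$ within $\eta|V|$.

Given $G$, build $B$, then $(T,E)$, then $(X,Y)$. Since $N=6d\le18K|V|$, the three propositions give

$$\frac{\|Y\|_F^2-gk-\mathrm{OPT}}{\beta\delta^2\varepsilon^2}=7\Lambda^2d+2K\operatorname{mc}(G)+\xi K|V|,$$

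where
$$|\xi|\le O(\Lambda^{-2}+|V|^{-1})+O_\Lambda(\varepsilon)+O_L(\delta/\varepsilon^2).$$
For $L\ge3$ this holds for every $k\ge N/2$, because Proposition 4.3(a) covers all ranks.

Choose the constants $\Lambda$, then a rational $\varepsilon$, then $\delta_L\le1/25$, so that $|\xi|\le\eta$ for all $\delta\le\delta_L$ and all large $G$. We have $\mathrm{OPT}\le\|Y\|_F^2=O(K|V|)$. For small enough $c_L'>0$, an estimate of OPT within a factor $1+c_L'\delta^2$ therefore determines the left side within $\eta K|V|$. It thus determines $\operatorname{mc}(G)$ within $\eta|V|$.

Finally, $\kappa\le(1+5\delta)^2\le1+11\delta$. Take a rational $\delta$ between one half of $\min\{\delta_L,(\kappa_0-1)/11\}$ and that minimum. ∎

## 5 Implications

### 5.1 Exact solutions

The solutions for autoencoders, white inputs and scalar targets reduce to eigendecompositions and scalar equations. Unless P = NP, no efficiently computable formula extends them to general data, even up to a small constant relative error. This answers the question of Ziyin et al. (2022) for networks without injected noise.

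### 5.2 Low-rank regression

Minimizing $\mathcal L$ is equivalent to regression of rank at most $k$ with penalty $\lambda L\sum_i\sigma_i(W)^{2/L}$. Both theorems therefore apply to these Schatten penalties. They also apply to fitting a low-rank update of a fixed linear layer $W_0$ with weight decay, after replacing $Y$ by $Y-W_0X$.

### 5.3 Whitening

Relative error $\epsilon$ is efficiently attainable once $\kappa-1\le\sqrt{\epsilon/120}$. At fixed depth and for small $\epsilon$, this square-root scale cannot be improved unless P = NP.

## 6 Conclusion

Regularized linear networks can be trained to within a constant factor on all data, but not to within every constant factor. The unavoidable excess is quadratic in the departure of the inputs from whiteness. Our bounds match only in order: $c_L$ is very small, and the exact threshold remains open.

## Appendix A: Deferred Proofs

### Proof of Proposition 3.3

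Let $(u_i,t_i)$ be an optimal plan, with surrogate cost $\Phi^*$. Let $\hat\Phi$ be the surrogate cost of the output. By (4), it suffices to show $\hat\Phi\le(1+108\delta^2)\Phi^*$.

We charge each positive level an additional
$$\zeta=t_0\theta-h(t_0)=h(t_0)\Big(\frac{\gamma}{1-t_0}-1\Big)\ge0 .$$
If $\zeta>0$, then $t_0>1-\gamma$. Minimality of $t_0$ then gives $x_{k+1}=\theta$, so the output has rank $k$. Thus the output is always charged exactly $\zeta k$, while the optimal plan is charged at most $\zeta k$. It suffices to bound the difference of the charged costs.

**Step 1: remove levels in $(0,t_0)$.** Put $H=h+\zeta$. The ratio $h/H$ is nondecreasing and equals $(1-t_0)/\gamma$ at $t_0$. Hence for $0<t<t_0$,
$$\frac{d}{dt}\log\frac{H(t)}t\le-\frac{t_0-t}{t(1-t)}.$$
Integrating up to $t_0$ and using $e^x\ge1+x$ gives

$$H(t)-t\theta\ \ge\ t\theta\,\frac{(t_0-t)^2}{2(1-t)}. \tag{5}$$

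Consider a direction $u$ at such a level. Write $\alpha=u^\top Au$, $e=u^\top Eu$ and $\mu=u^\top Mu$. Its charged cost is
$$\alpha+t(\theta-\mu)-t(t_0-t)e+\big(H(t)-t\theta\big).$$
At levels $0$ and $t_0$, the charged costs are $\alpha$ and $\alpha+t_0(\theta-\mu)$.

If $\mu-te\ge\theta$, moving to $t_0$ does not increase the cost. Otherwise $\theta>\alpha-te\ge3\alpha/4$. By (5), moving to the better endpoint then adds at most
$$t\Big[(t_0-t)e-\theta\frac{(t_0-t)^2}{2(1-t)}\Big]\le\frac{(1-t)e^2}{2\theta}\le\delta^2\phi(u,t).$$
So at a total price of at most $\delta^2\Phi^*$, we obtain a comparison plan with all levels in $\{0\}\cup[t_0,1)$.

**Step 2: compare level by level.** For a projection $Q$, a symmetric $C$ and $x\geq0$, define
$$\ell(Q;C,x)=\operatorname{tr}(QC)+x\operatorname{tr}(I-Q).$$
Its minimum over $Q$ is $\operatorname{tr}\min(C,x)$, where the minimum is applied to eigenvalues.

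Given a plan with levels in $\{0\}\cup[t_0,1)$, let $Q_\tau$ project onto its directions of level at most $\tau$. We have
$$(1-t)(A-tE)=\int_t^1\big(M-(2\tau-t_0)E\big)\,d\tau,$$
and the integrand averages to $M$ over $[0,t_0]$. The charged cost is therefore
$$t_0\,\ell(Q_0;M,\theta)+\int_{t_0}^1\ell\big(Q_\tau;\,M-(2\tau-t_0)E,\ h'(\tau)\big)\,d\tau .$$

The output minimizes the first term. For $\tau\ge t_0$, its projection is $Q^{h'(\tau)}$, where $Q^x$ denotes the spectral projection of $M$ onto $[0,x]$. Define
$$r_z(x)=\ell(Q^x;M-zE,x)-\operatorname{tr}\min(M-zE,x).$$
As a function of $z$, this is convex, nonnegative and zero at $z=0$. It is therefore nondecreasing for $z\ge0$. Since $0\le2\tau-t_0\le2$, the output exceeds the comparison plan by at most
$$\mathcal R=\int_{t_0}^1r_2(h'(\tau))\,d\tau .$$

**Step 3: average the remainder.** The function $r_2$ is the spectral shift function of Koplienko (1984). We bound the average we need directly.

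For $b>0$, put $\omega_b(x)=2b^2/(x+b)^3$. For $y\ge0$,
$$\int_0^\infty\min(y,x)\,\omega_b(x)\,dx=b-\frac{b^2}{y+b},\qquad \int_y^\infty\omega_b(x)\,dx=\frac{b^2}{(y+b)^2}.$$
Note that $M-2E\succeq A/2\succeq0$. With $G_z=(M-zE+bI)^{-1}$, the resolvent identity gives
$$\int_0^\infty r_2\,\omega_b=b^2\operatorname{tr}(G_2-G_0-2G_0EG_0)=4b^2\operatorname{tr}(G_0EG_2EG_0).$$
From $E\preceq2\delta(M-2E)$ we get $EG_2E\preceq2\delta E\preceq2\delta^2M$. Since $b^2y/(y+b)^2\le\min(y,b)$,

$$\int_0^\infty r_2\,\omega_b\le8\delta^2\operatorname{tr}\min(M,b). \tag{6}$$

For $x\ge\theta$, let $\tau_x\geq t_0$ solve $h'(\tau_x)=x$. By (3), $h'$ increases and $(1-\tau)^2h'(\tau)$ does not increase. So $x\le h'(\tau)\le4x$ on the first half of $[\tau_x,1)$, and there $\omega_{h'(\tau)}(x)\ge1/(4x)$. Using (3) again,
$$\int_{t_0}^1\omega_{h'(\tau)}(x)\,d\tau\ge\frac{1-\tau_x}{8x}\ge\frac1{8h''(\tau_x)}.$$
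Changing variables, exchanging the integrals and applying (6) gives
$$\mathcal R=\int_\theta^\infty\frac{r_2(x)}{h''(\tau_x)}\,dx\le64\delta^2\int_0^1\operatorname{tr}\min(M,h'(\tau))\,d\tau .$$

Bound each minimum using the projection $Q_\tau$ of the original optimal plan. The last integral is then at most
$$\sum_i\big[(1-t_i)u_i^\top Mu_i+h(t_i)\big]\le\tfrac53\Phi^*,$$
because $M\preceq\frac54A$ and $A-t_iE\succeq\frac34A$. Hence $\mathcal R\le107\delta^2\Phi^*$. Adding the price of Step 1 completes the proof. ∎

### Proof of Proposition 4.2

Fix a unit vector $u$ and write $\Psi=\Psi_u$. Then
$$\Psi(w)=\Psi^0(w)+2\delta(u-w)^\top Tw+\delta^2\Big(u^\top\big(\beta E+(1-\nu^{-1})T^2\big)w-|Tw|^2\Big),$$
where $\Psi^0(w)=2s\,u^\top w-|w|^2-\lambda L|w|^{2/L}$. In particular, $\Psi-\Psi^0=O(\delta(|w|+|w|^2))$.

We first locate the maxima of $\Psi^0$. For fixed $r=|w|$, the unique best choice is $w=ru$. If $L=2$, then $\Psi^0(ru)=1-(r-1)^2$. If $L\ge3$, the weighted AM–GM inequality gives
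$$(L-2)\Psi^0(ru)=2(L-1)r-(L-2)r^2-Lr^{2/L}\le0,$$
with equality only for $r\in\{0,1\}$. So $\max\Psi^0=g$, attained only at $u$ and, when $L\ge3$, at $0$.

Fix small balls around these points. The function $\Psi^0$ depends only on $u^\top w$ and $|w|$, and it is asymptotic to $-|w|^2$. Outside the balls it is therefore at most $g-c(1+|w|^2)$, with $c>0$ independent of $N$. For small $\delta$, the maximum of $\Psi$ lies inside the balls. In the ball around $0$, which occurs only for $L\ge3$,
$$\Psi(w)\le O(|w|)-\lambda L|w|^{2/L}\le0=\Psi(0).$$

In the ball around $u$, Taylor expansion gives
$$\Psi(u+z)=g-z^\top Hz-2\delta z^\top Tu+\delta^2\big(\beta u^\top Eu-\nu^{-1}|Tu|^2\big)+O(|z|^3+\delta^3),$$
where $H=s(I-uu^\top)+\nu uu^\top\succeq\nu I$. Comparison with $z=0$ shows that the maximizer in this ball has $|z|=O(\delta)$. The two explicit terms in $z$ have maximum
$$\delta^2u^\top TH^{-1}Tu=\delta^2\big(\nu^{-1}|Tu|^2-\beta\operatorname{Var}(u)\big),$$
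where $\operatorname{Var}(u)=|Tu|^2-(u^\top Tu)^2$. Thus, uniformly in $u$ and $N$,
$$\max_w\Psi_u(w)=\max\big\{0,\ g+\beta\delta^2(u^\top Eu-\operatorname{Var}(u))\big\}+O(\delta^3).$$

If the $u_i$ form an orthonormal basis of the range of $P$, then
$$\sum_i\operatorname{Var}(u_i)\ge\|TP\|_F^2-\|PTP\|_F^2=\tfrac12\|PT-TP\|_F^2,$$
with equality when they diagonalize $PTP$. Now substitute into (2). When $g=1$, all $k$ directions contribute. When $g=0$, the positive part allows any subset of them. ∎

### Proof of Proposition 4.3

Write $2P-I=S+Z$, where $S$ consists of the diagonal blocks. Then $S$ is admissible and $\|Z\|\le2$. With $\tilde Z_{ij}=|i-j|Z_{ij}$,

$$F(P)=\tfrac12\langle E,Z\rangle-\tfrac18\|\tilde Z\|_F^2. \tag{7}$$

Put $B_S=(B-SBS)/2$. Since $\|SBS\|_F\le\|B\|_F$, we have $\frac12\|B_S\|_F^2\le\operatorname{cut}(S)$, with equality for bisections.

(a) Let $\Theta\succeq0$ consist of the diagonal blocks of $Z^2$, so that $\operatorname{tr}\Theta=\|Z\|_F^2$. The identity $(S+Z)^2=I$ splits into
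$$S^2=I-\Theta,\qquad SZ+ZS=\Theta-Z^2 .$$
It follows that $Z+SZS=Z\Theta+(\Theta-Z^2)S$, which has nuclear norm at most $4\|Z\|_F^2$. Hence
$$\langle E,Z\rangle=\tfrac12\langle E-SES,Z\rangle+\tfrac12\langle E,Z+SZS\rangle\le\varepsilon\langle B_S,\tilde Z\rangle+2\|E\|\,\|\tilde Z\|_F^2 .$$
Substituting into (7) and completing the square gives
$$F(P)\le\frac{\varepsilon^2\operatorname{cut}(S)}{1-8\|E\|}.$$
The claim follows from $\|E\|=O(\varepsilon)$ and $\operatorname{cut}(S)=O(N)$.

(b) Given a bisection $S$, let $Z_0$ have zero diagonal blocks and satisfy $\tilde Z_0=2\varepsilon B_S$. Its entries are supported on pairs of opposite signs, so it anticommutes with $S$. Therefore
$$2P-I=(S+Z_0)(I+Z_0^2)^{-1/2}$$
is symmetric and squares to $I$, so it defines a projection $P$. Its trace is an integer that varies continuously as $Z_0$ is scaled to zero. Hence $\operatorname{rank}P=N/2$.

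The off-diagonal blocks of $2P-I$ differ from $Z_0$ by $O(\varepsilon^2\sqrt N)$ in Frobenius norm. At $Z=Z_0$, the right side of (7) equals $\varepsilon^2\operatorname{cut}(S)$. Both $E$ and $Z_0$ have Frobenius norm $O(\varepsilon\sqrt N)$, so the error is $O(\varepsilon^3N)$. ∎

### Proof of Proposition 4.4

We use the expansion of the Cayley graphs of $\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$ with generators
$$g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g_2=\begin{pmatrix}1&0\\1&1\end{pmatrix},$$
which follows from Selberg's theorem (Lubotzky, 1994, §4.4). It gives an absolute constant $C_0$ such that, for every $q\ge2$, every orthogonal representation $\pi$ of this group and every vector $f$ with group average $\bar f$,

$$|f-\bar f|\le C_0\max_{a=1,2}|\pi(g_a)f-f|. \tag{8}$$

**Construction.** Choose distinct primes $p_v\in[K,2K]$ for $v\in V$. They exist for large $|V|$ by the prime number theorem. Let $\Omega_v$ be the projective line over $\mathbb F_{p_v}$, and let $\Omega$ be the disjoint union of these lines. Then $d=|\Omega|\le3K|V|$.

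For $q=\prod_vp_v$, the group $\mathrm{SL}_2(\mathbb Z/q\mathbb Z)\cong\prod_v\mathrm{SL}_2(\mathbb F_{p_v})$ acts on $\Omega$. Let $U_1,U_2$ be the permutation matrices of $g_1,g_2$.

For each edge $vw$ and each $0\le j<K$, join the point $j$ of $\Omega_v$ to the point $j$ of $\Omega_w$. The resulting adjacency matrix $\Gamma$ has norm at most $3$. The nonzero blocks of $B$ above the diagonal are
$$B_{i,i+1}=\Lambda I\ \ (1\le i\le5),\qquad B_{14}=\Lambda U_1,\qquad B_{16}=\Lambda U_2,\qquad B_{13}=\Gamma .$$

For $x\in[-1,1]^V$, let $D_x$ be multiplication by $x_v$ on $\Omega_v$. Then

$$\tfrac12\big(\|\Gamma\|_F^2-\langle\Gamma,D_x\Gamma D_x\rangle\big)=K\sum_{vw\in\mathcal E}(1-x_vx_w)\le2K\operatorname{mc}(G). \tag{9}$$

The inequality holds because a multilinear function on the cube is maximized at a vertex.

**Lower bound.** Let $x\in\{\pm1\}^V$ be a maximum cut, and take $S_i=(-1)^{i-1}D_x$. This is a bisection. Since $D_x$ commutes with $U_1$ and $U_2$, each of the seven blocks containing $\Lambda$ contributes $\Lambda^2d$. Equality holds in (9), so $\operatorname{cut}(S)=b$.

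**Upper bound.** Let $S$ be admissible. A block $B_{ij}=\Lambda U$ with $U$ orthogonal contributes
$$\tfrac{\Lambda^2}2\big(d-\langle S_i,US_jU^\top\rangle\big)\le\Lambda^2d-\tfrac{\Lambda^2}4\|S_i+US_jU^\top\|_F^2 .$$
Let $\rho^2$ be the sum of these seven squared norms. The triangle inequality along the path $1,\dots,6$ gives
$$\|S_3-S_1\|_F\le2\rho,\qquad \|S_1-U_aS_1U_a^\top\|_F\le6\rho\quad(a=1,2).$$
Apply (8) to the conjugation action. The average $\bar S$ of $S_1$ is symmetric, has norm at most one, and satisfies $\|S_1-\bar S\|_F=O(\rho)$.

The group is doubly transitive on each $\Omega_v$, and it is transitive on $\Omega_v\times\Omega_w$ for $v\ne w$. Hence $\bar S=D_x+J$ for some $x\in\mathbb R^V$, where $J$ is constant on every block $\Omega_v\times\Omega_w$. Vectors supported on $\Omega_v$ with zero sum are eigenvectors of $\bar S$ with eigenvalue $x_v$, so $|x_v|\le1$. Thus $\|J\|\le2$ and $\operatorname{rank}J\le|V|$.

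It follows that $S_1$ and $S_3$ are both within $O(\rho+\sqrt{|V|})$ of $D_x$ in Frobenius norm. By (9), for an absolute constant $C$,
$$\operatorname{cut}(S)\le b+C\sqrt d\,\big(\rho+\sqrt{|V|}\big)-\tfrac{\Lambda^2}4\rho^2\le b+\frac{C^2d}{\Lambda^2}+C\sqrt{d|V|}.$$
Substituting $d\le3K|V|$ and $K=|V|^2$ gives the claim. ∎
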